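# Minimax Estimation of the Global Minimum Variance Portfolio under a Single Moment Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the global minimum variance portfolio of $p$ assets can be estimated from $n$ i.i.d. return vectors when $p/n\to c>0$. The covariance matrix and the dependence between the assets are arbitrary. We assume only that, for some $q>2$, the standardized $q$th absolute moment of every portfolio is at most $\tau^{q/2-1}$ times the normal one. The kurtosis may therefore be infinite. The minimax relative loss, defined in probability, is finite if and only if $\tau c<1$. If $q>8/3$ and $\tau c<1$ is close enough to one, it equals exactly $\tau c/(1-\tau c)$, the loss for $n/\tau$ normal observations. For $q\le4$ and $\tau>1$ this formula is false when $c$ is small. The loss is then of order $c^{2-4/q}$ if $q<4$, and for $q=4$ we find its exact slope at $c=0$. The upper bounds come from an estimator with complex observation weights. For $\tau>1$, the worst-case loss of the sample portfolio and of its linear shrinkage exceeds the minimax loss by a factor which diverges as $\tau c\to1$.

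## 1 Introduction

Among the portfolios of Markowitz (1952), the global minimum variance (GMV) portfolio is the one that needs no forecast of expected returns. For $p$ assets with covariance matrix $\Sigma$, its weights and its variance are

$$w_{GMV}=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad \sigma^2_{GMV}=\frac1{\mathbf 1'\Sigma^{-1}\mathbf 1}. \tag{1.1}$$

An estimator $\hat w$ with $\hat w'\mathbf 1=1$ is judged by its relative loss

$$R_{\hat w}=\hat w'\Sigma\hat w/\sigma^2_{GMV}-1. \tag{1.2}$$

The traditional estimator inserts the sample covariance matrix into (1.1). Bodnar, Parolya and Schmid (2018) proved that its loss tends to $c/(1-c)$ when $p/n\to c<1$. Following Frahm and Memmel (2010), they shrank it towards a target portfolio, and they found the best intensity. Their goal was an estimator which is optimal and distribution-free. On the basis of simulations with $t_3$ variables, they also conjectured that fourth moments are not needed.

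Their model takes the returns to be a linear image of independent variables. So do its refinements (see, e.g., Ledoit and Wolf (2017), Bodnar, Parolya and Thorsén (2022), Bodnar and Parolya (2024)). This rules out a common random volatility, and El Karoui (2010) showed that the limits change under elliptical laws. Robust scatter estimators are designed for the elliptical case (Yang, Couillet and McKay (2015)). If correlations vary with the level of volatility, however, discounting turbulent days changes the portfolio that is being estimated.

For general laws the problem is least squares without a correct linear model. Oliveira (2016) and Härdle et al. (2022) give bounds up to constant factors under fourth-moment conditions. Mourtada (2022) finds the exact minimax risk when the linear model is correct. Under misspecification he obtains it for $p/n\to0$, assuming a bounded conditional second moment of the error. Chang, Kuchibhotla and Rinaldo (2023) correct the bias for $p=o(n^{2/3})$. Fonseca (2026) studies the traditional estimator with infinite kurtosis in fixed dimension. We know of no exact minimax value for (1.2) under a moment bound alone when $p$ is proportional to $n$.

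This paper provides such values, and they show that there are two regimes. Heavy tails can hide information by concentrating the variance on a fraction $1/\tau$ of the days, which reduces the sample size. They can also do so by tying the risk of the optimal portfolio to the most turbulent days. Near the threshold $\tau c=1$, and for $q>8/3$, we show that the second mechanism adds nothing to the first, even when the kurtosis is infinite. For small $c$, with $q\le 4$ and $\tau>1$, it increases the loss strictly.

For example, suppose that no portfolio has kurtosis above $9$, the value of the $t_5$ law. The minimax loss is then infinite for $c\ge1/3$ and equals $3c/(1-3c)$ for $2/9\le c<1/3$. As $c\to0$ it behaves like $(2+\sqrt3)c$, and not like $3c$.

Section 2 constructs an oracle estimator and its bona fide version. Section 3 contains the minimax results, and Section 4 summarizes them. All proofs are in the appendix (Section 5).

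## 2 Reweighted estimator for the GMV portfolio

Let $y_1,\dots,y_n$ be independent copies of a vector $y\in\mathbb R^p$ with unknown mean $\mu$, and let $p/n\to c\in(0,\infty)$. Fix $q>2$ and $\tau\ge1$, and let $\nu_q$ be the $q$th absolute moment of $N(0,1)$. We use two assumptions.

**(A1)** The covariance matrix $\Sigma$ of $y$ is positive definite.

**(A2)** For all $a\in\mathbb R^p$, $\;E|a'(y-\mu)|^q\le\tau^{q/2-1}\nu_q\,(a'\Sigma a)^{q/2}$.

The class of all such laws is denoted by $\mathcal P_p(q,\tau)$. For $q=4$, (A2) says that every portfolio has kurtosis at most $\kappa=3\tau$. For $q<3$ and a suitable $\tau$, the class contains the multivariate $t_3$ law as well as the linear images of independent $t_3$ variables.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\preceq$ for the Loewner order and $X_+$ for the positive part of a symmetric matrix. A prime denotes transposition without conjugation.

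### 2.1 Oracle estimator

Put $d=p+1$ and

$$x=\binom1y,\qquad z=\binom{1}{\Sigma^{-1/2}(y-\mu)},\qquad v=\sigma_{GMV}\binom0{\Sigma^{-1/2}\mathbf 1},\qquad \delta=\frac{|z|^2}{n}.$$

Then $Ezz'=I$ and $|v|=1$. The Mahalanobis distance $\delta$ measures how turbulent an observation is.

Call a continuous function $\varphi$ on $[0,\infty)$ *admissible* if $(1+\delta)\varphi(\delta)$ lies between two positive constants. For such a function let

$$W=E[\varphi(\delta)zz'],\qquad F=E[\varphi(\delta)^2\delta\,zz'],\qquad \ell=\frac{z'W^{-1}z}{n},\qquad \bar u=\frac{W^{-1}v}{v'W^{-1}v}.$$

For $\eta>0$ we replace the sample covariance matrix by

$$\mathcal A_n=\frac1n\sum_{j=1}^n\frac{\varphi(\delta_j)^2}{\varphi(\delta_j)-\varphi(\delta_j)^2\ell_j-\mathrm i\eta}\;x_jx_j'. \tag{2.1}$$

The oracle estimator consists of the last $p$ coordinates of $\operatorname{Re}\mathcal A_n^{-1}(0,\mathbf 1')'$, scaled so that they sum to one.

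At $\eta=0$ the weight in (2.1) is $\varphi/(1-\varphi\ell)$. Its numerator damps turbulent observations. Its denominator removes the bias caused by inverting a large random matrix. Niu et al. (2025) introduced a correction of this form for random row sampling, with known leverages and a sample size of order at least $p\log p$. In our setting the distances are unknown and the denominator may vanish or be negative. The imaginary term deals with the latter difficulty.

### 2.2 Estimation of the distances. Bona fide estimator

We estimate $\delta_j$ and $\ell_j$ by a stochastic Neumann series, an idea also used by Agarwal, Bullins and Hazan (2017) and Kong and Valiant (2018).

Split the sample into $L$ folds of nearly equal size, ordered cyclically. To treat the observations of one fold, cut the next fold into $2L$ nearly equal batches. Let $H$ be the average of $x_jx_j'$ over the other $L-2$ folds, and put $h(x)=x'H^{-1}x/n$. Given a function $f\ge0$ and $L$ batches, let $H_k$ be the average of $f(x_j)x_jx_j'$ over the $k$th batch, and set

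$$\Omega_0=0,\qquad \Omega_k=\Omega_{k-1}+L^{-1/2}H^{-1}(I-H_k\Omega_{k-1}),\quad k=1,\dots,L. \tag{2.2}$$

Let $\mathcal D_f(x)$ be the point of $[0,h(x)/\eta]$ nearest to $x'\Omega_Lx/n$. We use this construction twice:

- The first $L$ batches, with $f_1=1\{h\le L\}$, give $\hat\delta=\mathcal D_{f_1}$.
- The other $L$ batches, with $f_2=f_1\,\varphi(\hat\delta)$, give $\hat\ell=\mathcal D_{f_2}$.

The *bona fide estimator* $\hat w_\varphi$ is obtained by using $\hat\delta(x_j)$ and $\hat\ell(x_j)$ in (2.1). If an inverse or the final scaling is undefined, we take $\mathbf 1/p$.

**Theorem 2.1.** *Assume (A1)–(A2), let $\varphi$ be admissible, and suppose that for some $\gamma>0$*

$$\operatorname{tr}(\gamma I-W^2+F)_+=o(n). \tag{2.3}$$

*For every $\varepsilon>0$ there are constants $\eta$ and $L$, depending only on $\varepsilon,q,\tau,c,\gamma,\varphi$, such that with probability tending to one*

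$$1+R_{\hat w_\varphi}\le|\bar u|^2+\frac{\bar u'F\bar u}{\gamma}+\varepsilon. \tag{2.4}$$

Here $|\bar u|^2-1$ is the squared bias due to damping, and the second term bounds the variance. Condition (2.3) allows $W^2-F\succeq\gamma I$ to fail in $o(n)$ directions. This is what makes sharp bounds possible under (A2).

## 3 Minimax loss of the GMV portfolio

Let $M(c)$ be the infimum of all numbers $R$ for which some sequence of estimators satisfies

$$\sup_{P\in\mathcal P_p(q,\tau)}P(R_{\hat w}>R)\to0,$$

with $\inf\emptyset=\infty$. All estimators are allowed, and they may depend on $q$ and $\tau$. The bounds below hold for every sequence $p=p(n)$ with $p/n\to c$. Throughout we write

$$m=\tau c.$$

### 3.1 The threshold

**Theorem 3.1.** *Let $q>2$ and $\tau\ge1$. If $m\ge1$, then $M(c)=\infty$. If $m<1$, then*

$$\frac m{1-m}\le M(c)\le B_q\,\frac{m^{\min(1,\,2-4/q)}}{1-m},$$

*where $B_q$ depends only on $q$.*

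Thus any moment of order above two yields a bounded loss as soon as $n$ exceeds $\tau p$ by a fixed proportion. No smaller multiple of $p$ is enough.

### 3.2 Exact loss. Case of $\tau c$ close to one

**Theorem 3.2.** *For every $q>8/3$ there is $m_q<1$, depending only on $q$, such that for all $\tau\ge1$*

$$M(c)=\frac{\tau c}{1-\tau c}\qquad\text{whenever }m_q\le\tau c<1.$$

*For $q=4$ one may take $m_4=2/3$.*

In this range the least favorable law is normal on a fraction $1/\tau$ of the days and constant on the others. Skewness, volatility-dependent correlations and infinite kurtosis cause no further loss. The reason is that a suitable $\varphi$ saves at least as much variance as it creates squared bias. The range $q>8/3$ includes moments which are finite for $t_3$ returns.

### 3.3 Case of small $c$

For $\kappa\ge3$ define

$$\Lambda(\kappa)=1+\frac{\kappa-3+\sqrt{(\kappa-1)(\kappa-3)}}{3+\sqrt3}.$$

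We have $\kappa/3\le\Lambda(\kappa)<(3-\sqrt3)\kappa/3$, and the first inequality is strict for $\kappa>3$.

**Theorem 3.3.** *Let $\tau>1$.*

*(a) Let $q=4$ and $\kappa=3\tau$. Then $M(c)\le\Lambda(\kappa)c/(1-m)$ for all $m<1$, and*

$$\lim_{c\to0}M(c)/c=\Lambda(\kappa).$$

*(b) Let $2<q<4$. Then $M(c)/c^{2-4/q}$ lies between two positive constants, depending on $q$ and $\tau$, for all sufficiently small $c$.*

The exponent in (b) has an analogue in mean estimation without a variance (Cherapanamjeri et al. (2022)). By (a) and Theorem 3.1, the minimax loss under a kurtosis bound is known within the factor $3-\sqrt3<1.27$ for every $c<3/\kappa$. Theorems 3.2 and 3.3 together give the following.

**Corollary 3.1.** *Let $8/3<q\le4$ and $\tau>1$. The difference $M(c)-\tau c/(1-\tau c)$ is positive for all small $c$ and vanishes on an interval ending at $1/\tau$.*

Hence no fixed rescaling of the sample size turns the normal formula $c/(1-c)$ into the minimax loss for all $c$.

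### 3.4 Comparison with the traditional estimator

Let $\hat w_S$ denote the traditional estimator.

**Proposition 3.1.** *Let $q>2$, $\tau>1$ and $m<1$, and let $b_n$ be any nonrandom target portfolios. There are laws in $\mathcal P_p(q,\tau)$ under which*

$$1+\min_{\alpha\in\mathbb R}R_{\alpha\hat w_S+(1-\alpha)b_n}\ge\frac{2-c-m}{4(1-m)^2}-o_P(1).$$

Even with the oracle intensity, the worst-case loss of linear shrinkage grows at least like $(1-m)^{-2}$. The minimax loss grows like $(1-m)^{-1}$. The construction uses the fact that the class places no bound on the loss of the target.

## 4 Summary

We have replaced the assumption of independent components by one moment bound on portfolio returns. The sample size needed for a bounded loss is determined for every $q>2$. The exact minimax loss is determined near that threshold for $q>8/3$. For $q\le4$ and $\tau>1$, a different regime is shown to hold at small $c$.

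We have not found the exact loss for intermediate $c$ or the point at which the regime changes. We do not know whether Theorem 3.2 extends to $q\le8/3$. The constants $\eta$ and $L$ come from a limiting argument, and we make no claim about finite samples.

## 5 Appendix

The upper bounds are proved along an arbitrary sequence of laws in the class, which makes them uniform. The constants $C,c_0,c_1$ depend only on $q,\tau,c,\gamma,\varphi$ unless further arguments are shown. Put

$$s=\min(1,q/2-1),\qquad r=1+s,$$

and let $\|\cdot\|_r$ be the $L^r$ norm. By (A2), for all complex vectors $a,b$,

$$\|(a'z)(b'z)\|_r\le C|a||b|. \tag{5.1}$$

Two standard facts are used repeatedly.

**(F1)** If a bounded variable tends to zero in probability, its product with a variable bounded in $L^r$ tends to zero in $L^1$. This follows from Hölder's inequality.

**(F2)** Martingale differences satisfy $E|\sum X_j|^r\le C\sum E|X_j|^r$ (von Bahr and Esseen (1965)). In particular, suppose that for each $j$ a statistic $T$ is within $O(1/n)$ in $L^r$ of a statistic not involving $z_j$. Then $E|T-ET|^r=O(n^{1-r})$.

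Since $E\delta$ is bounded, (5.1) and Hölder's inequality give $\|W^{-1}\|\le C$ for admissible $\varphi$.

The constructions of Section 2 are equivariant under linear maps of $x$, so we may replace $x_j$ by $z_j$. If $\hat A$ is the bona fide matrix (2.1) after this replacement and $\hat u=\hat A^{-1}v$, then

$$1+R_{\hat w_\varphi}\le|\hat u|^2/(\operatorname{Re}v'\hat u)^2. \tag{5.2}$$

Lemmas 5.1–5.3 are stated under the assumptions of Theorem 2.1. Write $\varphi=\varphi(\delta)$ and

$$\zeta=\varphi z,\qquad D=\varphi-\varphi^2\ell-\mathrm i\eta,\qquad A=\frac1n\sum_j\frac{\zeta_j\zeta_j'}{D_j}+\mathrm i\lambda I,\qquad Q=A^{-1}.$$

For $\eta\le1$ the variables $|\zeta|^2/n$ and $|D|$ are bounded by $C$. The parameter $\lambda>0$ appears only in the proofs.

**Lemma 5.1.** *Let $G_0=W^{-1}(I+F/\gamma)W^{-1}$. For every $\varepsilon>0$ there is $\eta_0>0$ such that the following holds for fixed $\eta\le\eta_0$ and $0<\lambda\le\eta^2$. For nonrandom real unit vectors $a$, the vector $u=Qa$ satisfies*

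$$|u|^2\le a'G_0a+\varepsilon,\qquad|a'u-a'W^{-1}a|\le\varepsilon$$

*with probability tending to one. Moreover, $a=n^{-1}\sum_j\zeta_j\rho_j+\mathrm i\lambda u$ with $\rho_j=\zeta_j'u/D_j$, and $E|\rho_j|^2+E|u|^2\le C$ for large $n$.*

**Proof.** *Step 1: a matrix inequality.* Let

$$\Psi(X)=E[(\zeta'X\zeta/n)\,zz'],\qquad B=(\gamma I-W^2+F)_+.$$

The map $\Psi$ is monotone, $\Psi(I)=F$, and $\gamma G_0\preceq I+W^{-1}BW^{-1}$. The variable $\zeta'W^{-1}BW^{-1}\zeta/n$ is bounded, and its mean is $o(1)$ by (2.3). Thus (F1) gives $\Psi(G_0)\preceq F/\gamma+o(1)I$. For $G=(1+\eta)G_0$ and large $n$ it follows that

$$\Psi(G)\preceq WGW-I. \tag{5.3}$$

*Step 2: an equation for $\bar Q=EQ$.* We have

$$\operatorname{Im}A=\frac\eta n\sum_j\frac{\zeta_j\zeta_j'}{|D_j|^2}+\lambda I,\qquad-\operatorname{Im}Q=Q^*(\operatorname{Im}A)Q. \tag{5.4}$$

Hence $\|Q\|\le1/\lambda$, and $Y=-\operatorname{Im}\bar Q$ is positive semidefinite.

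Define $Q_j$ by omitting observation $j$, and put $\omega_j=(D_j+\zeta_j'Q_j\zeta_j/n)^{-1}$. Then $|\omega_j|\le1/\eta$, and the Sherman–Morrison formula gives

$$Q=Q_j-\omega_jQ_j\zeta_j\zeta_j'Q_j/n,\qquad Q\zeta_j/D_j=\omega_jQ_j\zeta_j. \tag{5.5}$$

By (5.1), (5.5) and (F2), the forms $a'(Q-\bar Q)b$ and $a'(Q_1-\bar Q)b$ tend to zero in $L^r$, uniformly over unit vectors. Conditioning on $z_1$, we get $\omega_1-\omega(z_1)\to0$ in probability, where

$$\omega(z)=\frac1{D+\zeta'\bar Q\zeta/n}=\frac1{\varphi+e},\qquad e=\frac{\zeta'\Delta\zeta}n-\mathrm i\eta,\qquad\Delta=\bar Q-W^{-1}.$$

Also $|\omega|\le1/\eta$. Take expectations in $QA=I$ and use (5.5) and (F1). With $U=E[\omega\zeta\zeta']$ this gives, in spectral norm,

$$\bar Q(U+\mathrm i\lambda I)=I+o(1). \tag{5.6}$$

Multiply (5.6) on the right by $\bar Q^*$ and take skew-Hermitian parts. Uniformly over real unit vectors $a$,

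$$E\big[|a'\bar Q\zeta|^2|\omega|^2(\eta+\zeta'Y\zeta/n)\big]+\lambda|\bar Qa|^2=a'Ya+o(1). \tag{5.7}$$

Since $\|U\|\le C/\eta$, (5.6) implies $|\bar Qa|\ge\eta/C$. Therefore $Y\succeq(\lambda\eta^2/C)I$ for large $n$.

*Step 3: stability.* The use of the imaginary part to control an equation like (5.6) is familiar from deterministic equivalents (see, e.g., Hachem, Loubaton and Najim (2007)). Let

$$\theta=\max_{a,b\in\mathbb R^d\setminus\{0\}}\frac{|a'\Delta b|}{(a'Ya)^{1/2}(b'Gb)^{1/2}}.$$

This quantity is bounded in $n$ by Step 2. Its definition and the Cauchy–Schwarz inequality give

$$|e|^2\le(\eta+\zeta'Y\zeta/n)(\eta+\theta^2\zeta'G\zeta/n).$$

Since $W-U=E[\omega e\,\zeta z']$, equation (5.6) yields

$$\Delta W=\bar Q\big(E[\omega e\,\zeta z']-\mathrm i\lambda I\big)+o(1).$$

Apply Cauchy–Schwarz again, and then (5.7) and (5.3). For real unit vectors $a,b$,

$$|a'\Delta Wb|^2\le a'Ya\,\big(\eta+\lambda+\theta^2(b'WGWb-1)\big)+o(1).$$

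Choose $a,b$ so that the pair $(a,Wb)$ attains $\theta$. The left side is then $\theta^2\,a'Ya\;b'WGWb$, and we obtain

$$\theta^2\le\eta+\lambda+o(1).$$

From $a'Ya\le|a'\Delta a|$ we get $Y\preceq\theta^2G$. Hence $\|\Delta\|\le C\eta$ and $|e|\le C\eta$ for large $n$. Together with Step 2, this proves the assertion about $a'u$.

*Step 4: the norm of $u$.* The representation of $a$ is the identity $Au=a$. By (5.4),

$$E|\rho_1|^2\le a'Ya/\eta\le(1+\eta)a'Ga+o(1).$$

Let $u_j=Q_ja$. By (5.5), $\rho_1=\omega_1\zeta_1'u_1$, and $u_1$ is independent of $z_1$. So (F1) and $|e|\le C\eta$ give

$$E|\rho_1|^2\ge\lambda_{\min}\Big(E\Big[\frac{\varphi^2}{(\varphi+C\eta)^2}zz'\Big]\Big)E|u_1|^2-o(1).$$

The eigenvalue tends to one as $\eta\to0$, uniformly in $n$. Indeed, $\delta$ is tight, $\varphi$ is positive and continuous, and (F1) applies.

Finally, (5.1), (5.5) and the bound on $|\zeta_j|^2/n$ show that $|u|^2-|u_j|^2$ is $O(1/n)$ in $L^r$. Hence $E|u|^2=E|u_1|^2+o(1)$, and $|u|^2-E|u|^2\to0$ in probability by (F2). This proves the remaining assertions. ∎

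**Lemma 5.2.** *There are $\alpha,c_0>0$ such that, for nonrandom index sets $J$ with $|J|\ge(1-\alpha)n$,*

$$P\Big(n^{-1}\sum_{j\in J}\zeta_j\zeta_j'\succeq c_0I\Big)\to1.$$

**Proof.** Split $J$ into a set $J_1$ of size $n_1=\lceil(1-2\alpha)n\rceil$ and a set $J_2$ of size $n_2\ge\alpha n-1$. Let $S_1=n_1^{-1}\sum_{J_1}\zeta_j\zeta_j'$.

The proof of Lemma 5.1 applies to the same vectors $\zeta_j$, $j\in J_1$, with normalization $n_1$. This multiplies $F$ by $n/n_1$, so (2.3) holds with $\gamma/2$ when $\alpha$ is small.

Fix $t>0$ and take $\lambda^2\le t$. For any real matrix $X$, a representation $a=X\rho+\sqrt t\,b$ implies $a'(XX'+tI)^{-1}a\le|\rho|^2+|b|^2$. Lemma 5.1 therefore gives $E\operatorname{tr}(S_1+tI)^{-1}\le Cn$ for large $n$, with $C$ independent of $t$. Changing one observation changes this trace by at most $1/t$. Its variance is thus $O(n)$, and the trace is at most $2Cn$ with probability tending to one. We condition on a sample $J_1$ with this property.

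The directions in which $S_1$ is small are handled by the small-ball method of Koltchinskii and Mendelson (2015). Let

$$\mathcal T=\{a:|a|=1,\ a'S_1a\le t\}.$$

By (A2) and the Paley–Zygmund inequality, $P(|a'z|\ge1/2)$ is bounded below over unit vectors. Since $\delta$ is tight, $E\min(|a'\zeta|,1)\ge c_1>0$.

On $\mathcal T$ we have $a'(S_1+tI)a\le2t$. By symmetrization and contraction,

$$E\sup_{a\in\mathcal T}\Big(E\min(|a'\zeta|,1)-\frac1{n_2}\sum_{J_2}\min(|a'\zeta_j|,1)\Big)\le C\Big(\frac{t\operatorname{tr}(S_1+tI)^{-1}}{n_2}\Big)^{1/2}\le C\sqrt{t/\alpha}.$$

Choose $t$ so that the last bound is at most $c_1/4$. By the bounded differences inequality, the empirical mean exceeds $c_1/2$ on all of $\mathcal T$ with probability tending to one. Then $n_2^{-1}\sum_{J_2}(a'\zeta_j)^2\ge c_1^2/4$ on $\mathcal T$. All other unit vectors satisfy $a'S_1a>t$. ∎

From now on let $L>3/\alpha$. Since $\varphi$ is bounded, Lemma 5.2 provides an event $\mathcal E$, with probability tending to one, on which

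$$n^{-1}\sum_j\zeta_j\zeta_j'\succeq c_0I\qquad\text{and}\qquad\|H^{-1}\|\le C\ \text{ for every fold}.$$

The constants do not depend on $L$. We call a variable *negligible* if it tends to zero in probability when first $n\to\infty$ and then $L\to\infty$.

**Lemma 5.3.** *For fixed small $\eta$, the differences $\hat\delta_j-\delta_j$ and $\hat\ell_j-\ell_j$ are negligible, uniformly in $j$.*

**Proof.** Fix a fold, let $z$ be an observation in it, and let $f$ be $f_1$ or $f_2$. Condition on $f$ and on $H$ with $\|H^{-1}\|\le C$. Let $W_f$ be the conditional mean of $f(z)zz'$. Put $W_*=I$ for $f_1$ and $W_*=W$ for $f_2$. We claim that

$$\|W_f-W_*\|\text{ negligible}\quad\Longrightarrow\quad\mathcal D_f(z)-z'W_*^{-1}z/n\text{ negligible}. \tag{5.8}$$

We may assume $\|W_f^{-1}\|\le C$. Pass to the coordinates $\tilde z=H^{-1/2}z$, marked by tildes, and put $\beta=L^{-1/2}$. Then $0\prec\beta\tilde W_f\preceq I$ for large $L$, and (2.2) gives

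$$\tilde\Omega_L=\tilde W_f^{-1}-(I-\beta\tilde W_f)^L\tilde W_f^{-1}-\beta\sum_{k=1}^L(I-\beta\tilde W_f)^{L-k}(\tilde H_k-\tilde W_f)\tilde\Omega_{k-1}.$$

Consider the quadratic form at $\tilde z/\sqrt n$, whose squared length is at most $C\delta$. The first term gives $z'W_f^{-1}z/n$.

For the second term use $(1-t)^L\le1/(Lt)$ on $(0,1]$. Its form is at most $L^{-1/2}z'W_f^{-1}HW_f^{-1}z/n$. The conditional mean of this bound is at most $CL^{-1/2}\operatorname{tr}H/n$, which is negligible because $E\operatorname{tr}H=d$.

For the sum, note that $f$ vanishes when $|\tilde z|^2>nL$. Hence $E|\tilde H_ka|^2\le C(L)|a|^2$, and by induction $E|\tilde\Omega_ka|^2\le C(L)|a|^2$. By (5.1) and (F2),

$$E|a'(\tilde H_k-\tilde W_f)b|=o(1)|a||b|.$$

Since $\tilde H_k$ is independent of $\tilde\Omega_{k-1}$ and $z$, the form of the sum tends to zero in probability for fixed $L$.

By (F2), $z'Hz/|z|^2\to1$ in probability. Thus $h(z)\ge\delta|z|^2/(z'Hz)=\delta(1-o_P(1))$. If $2\eta\|W_*^{-1}\|\le1$, the interval $[0,h(z)/\eta]$ contains $z'W_*^{-1}z/n$ with probability tending to one. This proves (5.8).

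Since $h\le C\delta$, the variable $1-f_1(z)$ is negligible. By (F1), so is $\|W_{f_1}-I\|$, and (5.8) gives the claim for $\hat\delta$. Then $f_2(z)-\varphi(\delta)$ is bounded and negligible, and the same argument gives the claim for $\hat\ell$. ∎

**Proof of Theorem 2.1.** We choose $\eta$, then $\lambda$, then $L$. Fix $\eta$ small enough for Lemmas 5.1 and 5.3, and let $u=Qv$. Write $\hat\varphi_j$ and $\hat D_j$ for the bona fide versions of $\varphi_j$ and $D_j$.

On $\mathcal E$ both $\hat\delta_j$ and $\hat\ell_j$ lie in $[0,C\delta_j/\eta]$. By admissibility,

$$|\hat D_j/\hat\varphi_j|\le1+\hat\varphi_j\hat\ell_j+\eta/\hat\varphi_j\le C(\eta)/\varphi_j. \tag{5.9}$$

It follows that

$$\operatorname{Im}\hat A=\frac\eta n\sum_j|\hat\varphi_j/\hat D_j|^2z_jz_j'\succeq I/C(\eta).$$

So $\hat Q=\hat A^{-1}$ has norm at most $C(\eta)$. The resolvent identity gives

$$\hat u-u=\hat Q\Big(\frac1n\sum_j\frac{\hat\varphi_j}{\hat D_j}\,\xi_j(z_j'u)\,z_j+\mathrm i\lambda u\Big),\qquad\xi_j=\frac{\varphi_j^2\hat D_j}{\hat\varphi_jD_j}-\hat\varphi_j.$$

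Using $\hat Q(\operatorname{Im}\hat A)\hat Q^*=-\operatorname{Im}\hat Q$, we obtain on $\mathcal E$

$$|\hat u-u|^2\le C(\eta)\Big(\frac1n\sum_j|\xi_j|^2|z_j'u|^2+\lambda^2|u|^2\Big).$$

By Lemma 5.1, the last term can be made as small as we wish by the choice of $\lambda$.

The variables $\xi_j$ are bounded on $\mathcal E$ by (5.9), and they are negligible by Lemma 5.3. By (5.5), $z_j'u=D_j\omega_jz_j'Q_jv$. So $|z_j'u|^2$ is bounded in $L^r$ by a constant $C(\eta,\lambda)$. By (F1), the average is negligible.

The theorem now follows from (5.2), Lemma 5.1 and the identity

$$v'G_0v/(v'W^{-1}v)^2=|\bar u|^2+\bar u'F\bar u/\gamma.\qquad∎$$

To bound $M(c)$ we may also use a continuous $\varphi\ge0$ with compact support, provided that $\|W^{-1}\|$ is bounded. Adding $\epsilon/(1+\delta)$ makes it admissible and changes $W$, $F$, $\gamma$ and the bound (2.4) by $O(\epsilon)$.

The next two lemmas convert (A2) into bounds for (2.4). Put

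$$t=\delta/m,\qquad N=E[t^szz'].$$

**Lemma 5.4.** *Assume (A1)–(A2).*

*(a) We have $\operatorname{tr}(N-I)_+=o(n)$. For large $n$, $\|N\|\le C_q$, where $C_q$ depends only on $q$.*

*(b) Let $q=4$. Then $a'Na\le\Lambda(\kappa)/\tau+o(1)$, uniformly over unit vectors $a$ with first coordinate zero. For large $n$, $\|N\|\le5/3$.*

**Proof.** (a) Let $z^\circ$ be $z$ with its first coordinate set to zero. Let $\Pi$ be an orthogonal projector of rank $k$, and let $g$ be an independent standard normal vector. By (A2),

$$\nu_qE|\Pi z^\circ|^q=E|g'\Pi z^\circ|^q\le\tau^{q/2-1}\nu_qE|\Pi g|^q\le\tau^{q/2-1}\nu_q(k+q)^{q/2}.$$

Interpolate this with $E|\Pi z^\circ|^2\le k$, and use $|\Pi z|\le1+|\Pi z^\circ|$. The result is

$$\big\||\Pi z|^2\big\|_r\le\tau^{s/r}\big(1+\sqrt{k+q}\big)^2.$$

The case $\Pi=I$ gives $\|t\|_r\le\tau^{-1/r}(1+o(1))$. By Hölder's inequality,

$$\operatorname{tr}(N\Pi)\le\|t\|_r^s\,\big\||\Pi z|^2\big\|_r\le(1+o(1))\big(1+\sqrt{k+q}\big)^2.$$

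Taking $k=1$ bounds $\|N\|$. Taking for $\Pi$ the spectral projector of $N$ on $(1,\infty)$ bounds the trace.

(b) Let $X=(a'z)^2$ and $T=|z^\circ|^2/p$. Both have mean one. Apply (A2) to the vector $\sqrt\alpha\,a+\sqrt{\beta/p}\,g$, where $g$ is standard normal in the last $p$ coordinates, and average over $g$. For $\alpha,\beta>0$,

$$\alpha^2EX^2+6\alpha\beta\,EXT+3\beta^2ET^2\le\kappa(\alpha+\beta)^2(1+o(1)). \tag{5.10}$$

Since $\alpha^2\operatorname{Var}X+3\beta^2\operatorname{Var}T\ge2\sqrt3\,\alpha\beta\operatorname{Cov}(X,T)$, it follows that

$$(6+2\sqrt3)\operatorname{Cov}(X,T)\le2(\kappa-3)+(\kappa-1)\frac\alpha\beta+(\kappa-3)\frac\beta\alpha+o(1).$$

Optimizing over $\alpha/\beta$ gives $EXT\le\Lambda(\kappa)+o(1)$. This is the first claim, because $a'Na=EXT/\tau+o(1)$.

In particular, the lower right block of $N$ has norm below $13/10$ for large $n$. Put $\pi=1/\tau$. The upper left entry is $Et=\pi+o(1)$. The off-diagonal block has norm at most $(\operatorname{Var}t)^{1/2}\le(\pi-\pi^2)^{1/2}+o(1)$. The second claim follows because

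$$\Big(\frac53-\pi\Big)\Big(\frac53-\frac{13}{10}\Big)>\pi-\pi^2\qquad\text{for all }\pi\in[0,1].\qquad∎$$

We now regard $\varphi$ as a function of $t$, and we put $\psi(t)=1-t\varphi(t)^2$.

**Lemma 5.5.** *Let $m<1$. Suppose that $\psi\ge0$ and*

$$2(\varphi-1)+m\psi\ge(1-t^s)/s\qquad\text{for all }t\ge0. \tag{5.11}$$

*Then (2.3) holds with $\gamma=1-m$, and*

$$|\bar u|^2+\frac{\bar u'F\bar u}\gamma=\frac{|\bar u|^2-mE[\psi\,(\bar u'z)^2]}{1-m}. \tag{5.12}$$

*Suppose in addition that $\|N\|\le K$ and that, for some $k\in[0,1/K]$,*

$$(\varphi-1)^2\le m\psi\,\big(1+k(t^s-K)\big)\qquad\text{for all }t\ge0. \tag{5.13}$$

*Then (5.12) is at most $1/(1-m)$.*

**Proof.** We have $F=mE[(1-\psi)zz']$, which gives (5.12). By (5.11),

$$W^2-F\succeq2W-I-F\succeq(1-m)I-(N-I)/s.$$

So (2.3) follows from Lemma 5.4(a).

Write $\bar u=v+b$ with $b\perp v$. Since $W\bar u$ is a multiple of $v$, we have $b'W\bar u=0$, whereas $b'\bar u=|b|^2$. Therefore

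$$|b|^2=E[(1-\varphi)(\bar u'z)(b'z)].$$

By (5.13) and Cauchy–Schwarz,

$$|b|^4\le mE[\psi\,(\bar u'z)^2]\;b'\big(I+k(N-KI)\big)b\le mE[\psi\,(\bar u'z)^2]\;|b|^2.$$

As $|\bar u|^2=1+|b|^2$, the numerator in (5.12) is at most one. ∎

**Proof of Theorem 3.1.** *Upper bound.* Let

$$\varphi_0(t)=1+\frac{1-t^s}{2s}.$$

As a function of $t^s$, this is the tangent at $1$ to the convex function $t^{-1/2}$. Hence $\varphi=\max(\varphi_0,1/(1+t))$ is admissible, has $\psi\ge0$ and satisfies (5.11).

Since $E[1\{t^s>2C_q\}zz']\preceq I/2$, the condition number of $W$ is bounded in terms of $q$ alone. So is $|\bar u|$. Theorem 2.1 and (5.12) give $M(c)\le B_q/(1-m)$.

For small $m$ take instead

$$\varphi(t)=\min\big(1,(2-t/t_0)_+\big). \tag{5.14}$$

Then $0\preceq I-W\preceq t_0^{-s}N$ and $F\preceq m(2t_0)^{1-s}N$. Choose $t_0=m^{-1/r}$. Both $|\bar u|^2-1=|\bar u-v|^2$ and $\|F\|$ are then $O(m^{2s/r})$, with constants depending only on $q$. Also, (2.3) holds with $\gamma=1/2$ once $m$ is below a constant depending only on $q$. Since $2s/r=\min(1,2-4/q)$, the upper bound follows after enlarging $B_q$.

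*Lower bound.* For a scalar $Y_0$ and a vector $Z\in\mathbb R^{p-1}$, let

$$y=(Y_0,\,Y_0-Z_1,\,\dots,\,Y_0-Z_{p-1})'. \tag{5.15}$$

The portfolio returns are then exactly the variables $Y_0-\beta'Z$ with $\beta\in\mathbb R^{p-1}$.

Let $g_0$ and $g$ be standard normal, and let $\chi$ be Bernoulli with mean $1/\tau$, all independent. Put

$$Z=\sqrt\tau\chi g,\qquad Y_0=\sqrt\tau\chi(\beta'g+g_0).$$

This law satisfies (A2) with equality, and the relative loss of $\hat\beta$ is $|\hat\beta-\beta|^2$.

We use the classical Bayes argument for normal regression (see, e.g., Mourtada (2022)). The sample contains $n/\tau+o_P(n)$ nonzero observations. Let $\mathbf X$ be their standard normal design matrix. Under the prior $\beta\sim N(0,I)$, the posterior is normal with covariance $(\mathbf X'\mathbf X+I)^{-1}$.

Let $m<1$. By the Marchenko–Pastur and Bai–Yin theorems (Bai and Silverstein (2010)), this matrix has norm $O_P(1/n)$ and its trace tends to $m/(1-m)$. By Anderson's inequality, a ball of given radius has the largest posterior mass when it is centered at the posterior mean. So for $R<m/(1-m)$, every estimator has loss above $R$ with Bayes probability tending to one.

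If $m\ge1$, give the statistician additional nonzero observations so that the ratio becomes any prescribed $m'<1$. Letting $m'\to1$ gives $M(c)=\infty$. ∎

**Proof of Theorem 3.2.** By Theorems 2.1 and 3.1, it suffices to find a function $\varphi$ satisfying all conditions of Lemma 5.5.

Let $q>8/3$, so that $s>1/3$. Define the admissible function

$$\varphi(t)=\begin{cases}\big(1+(1-t^s)/s\big)^{1/2},&t\le1,\\ \max\big(\varphi_0(t),\,1/(1+t)\big),&t\ge1.\end{cases}$$

The quantity $(1-t^s)/s$ is nonincreasing in $s$. With $b=t^{1/3}$ we therefore have $\varphi^2\le4-3b$ for $t\le1$, and $2\varphi_0\le5-3b$ for $t\ge1$. Direct expansion gives

$$4-(4-3b)(1+b^3)^2=b(1-b)^2(3+6b+b^2+2b^3+3b^4),$$

$$4-(5-3b)(1+b^3)=(b-1)^2(3b^2+b-1).$$

Moreover, $\varphi(0)^2=1+1/s<4$. Hence $2-(1+t)\varphi$ is positive for $t\ne1$, and near $t=1$ it is at least a positive multiple of $(t-1)^2$. Now

$$\psi-(\varphi-1)^2=\varphi\,\big(2-(1+t)\varphi\big),$$

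and $\varphi-1=O(|t-1|)$ near $t=1$. So $\psi\ge(\varphi-1)^2$ everywhere. Put $K=C_q$. By compactness there is $\theta>0$, depending only on $q$, such that

$$\psi\ge(1+\theta)(\varphi-1)^2\qquad\text{for }t^s\le K+1.$$

Let $k=\theta/(1+K+K\theta)$, so that $(1+\theta)(1-kK)=1+k$. Considering the cases $t^s\le K+1$ and $t^s>K+1$ separately, we obtain

$$\psi\,\big(1+k(t^s-K)\big)\ge(1+k)(\varphi-1)^2.$$

Thus (5.13) holds for $m\ge m_q:=1/(1+k)$.

For such $m$ and $t\le1$ we have $m\psi\ge(\varphi-1)^2$, because $k\le\theta$. The left side of (5.11) is then at least $\varphi^2-1=(1-t^s)/s$. For $t\ge1$, (5.11) follows from $\varphi\ge\varphi_0$ and $\psi\ge0$. This proves the first assertion.

For $q=4$ take

$$\varphi=(3-t)_+/2,\qquad K=5/3,\qquad k=3/8.$$

By Lemma 5.4(b), $\|N\|\le K$ and $W\succeq(3I-N)/2\succeq2I/3$. We have $\psi=(4-t)(\varphi-1)^2$ for $t\le3$, and $\psi=(\varphi-1)^2=1$ for $t\ge3$. Condition (5.11) holds because $\varphi\ge\varphi_0$.

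Finally, $1+k(t-K)=3(1+t)/8$, and $(4-t)(1+t)\ge4$ on $[0,3]$. Hence (5.13) holds for $m\ge2/3$. ∎

**Proof of Theorem 3.3.** *Upper bounds.* The upper bound in (b) is contained in Theorem 3.1.

For (a) use (5.14) with a large fixed $t_0$. Then $\|I-W\|\le C_4/t_0$ and $F\preceq mN$. By Lemma 5.4(a), (2.3) holds with $\gamma=1-m-2C_4/t_0$. Also $\bar u=v+O(1/t_0)$, and Lemma 5.4(b) gives $v'Fv\le\Lambda(\kappa)c+o(1)$. Apply Theorem 2.1 and let $t_0\to\infty$.

*A family for the lower bounds.* Let $(X,T,V)$ be a triple with $X,T>0$, $V\ge0$ and finite moments. Let $S$ be a random sign and $g\sim N(0,I_{p-1})$, with the triple, $S$ and $g$ independent. In (5.15) take

$$Y_0=\sqrt X\,S,\qquad Z=\sqrt T\,(g+VS\vartheta),\qquad\vartheta\in\mathbb R^{p-1}.$$

The GMV portfolio has coefficient

$$\beta_\vartheta=\frac{E[\sqrt{XT}\,V]}{ET+|\vartheta|^2E[TV^2]}\;\vartheta.$$

Since $\operatorname{Cov}Z\succeq(ET)I$ and $\sigma^2_{GMV}\le EX$, the relative loss of $\hat\beta$ is at least $(ET/EX)|\hat\beta-\beta_\vartheta|^2$.

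Suppose that these laws satisfy (A2) whenever $|\vartheta|\le2\varrho$. Use the prior $\vartheta\sim N(0,\varrho^2I/(p-1))$, under which $|\vartheta|\to\varrho$ in probability. Reveal the triples and the signs to the statistician. The posterior of $\vartheta$ is then spherical normal, and its total variance tends to $(\varrho^{-2}+EV^2/c)^{-1}$. Anderson's inequality gives, as before,

$$M(c)\ge\frac{ET}{EX}\left(\frac{E[\sqrt{XT}\,V]}{ET+\varrho^2E[TV^2]}\right)^2\frac{c}{EV^2+c/\varrho^2}. \tag{5.16}$$

*Lower bound in (a).* Put $\varsigma=\sqrt{(\kappa-1)(\kappa-3)}$ and

$$\theta_*=\frac{\varsigma+\kappa-3}{(1+\sqrt3)\varsigma}<1.$$

For $0<\theta<\theta_*$ let

$$X=1+\sqrt{\theta(\kappa-1)}\;\xi,\qquad T=1+\sqrt{\theta(\kappa-3)/3}\;\xi,\qquad V=\sqrt{XT}.$$

Here $\xi$ takes two values and has mean zero and variance one. Its negative value is chosen so close to zero that $X,T>0$. Then $EXT=1+\theta\varsigma/\sqrt3$.

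Let $\vartheta=0$. A combination $a_0Y_0+b'Z$ with $a_0^2=\alpha$ and $|b|^2=\beta$ has variance $\alpha+\beta$, and its fourth moment is the left side of (5.10). Subtracting that moment from $\kappa(\alpha+\beta)^2$ leaves

$$(1-\theta)\big(\sqrt{\kappa-1}\,\alpha-\sqrt{\kappa-3}\,\beta\big)^2+2(1+\sqrt3)\varsigma(\theta_*-\theta)\alpha\beta.$$

This is bounded away from zero for $\alpha,\beta\ge0$ with $\alpha+\beta=1$.

A nonzero $\vartheta$ changes the $L^2$ and $L^4$ norms of these combinations by $O(|\vartheta|)$, uniformly in $p$. So (5.16) applies for all small $\varrho$. Let $c\to0$, then $\varrho\to0$, and then $\theta\to\theta_*$. We obtain

$$\liminf_{c\to0}M(c)/c\ge1+\theta_*\varsigma/\sqrt3=\Lambda(\kappa).$$

*Lower bound in (b).* Take $\varrho=1$, a standard normal $g_0$ and a constant $\epsilon>0$. Let

$$(X,T,V)=\begin{cases}(g_0^2,\,1,\,0)&\text{with probability }1-c,\\(\epsilon c^{-2/q},\,\epsilon c^{-2/q},\,1)&\text{with probability }c.\end{cases}$$

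For $|\vartheta|\le2$, every unit combination of $(Y_0,Z)$ has variance at least $1-c$. Its $q$th absolute moment is at most $\nu_q+C\epsilon^{q/2}$, with $C$ depending only on $q$. Since $\tau>1$, (A2) holds for a fixed small $\epsilon$ and all small $c$. As $c\to0$, the right side of (5.16) equals $(1/2+o(1))\,\epsilon^2c^{2-4/q}$. ∎

**Proof of Proposition 3.1.** Let $\chi,g_0,g$ be as in the proof of Theorem 3.1. The vector $\xi=(g_0,\sqrt\tau\chi g')'\in\mathbb R^p$ has identity covariance. It satisfies (A2), because convexity gives $E(\alpha+(1-\alpha)\tau\chi)^{q/2}\le\tau^{q/2-1}$ for $\alpha\in[0,1]$.

Let $e_0,e_1,\dots$ be the coordinate vectors, and put

$$v=\sqrt a\,e_0+\sqrt{1-a}\,e_1,\qquad a=\frac{1-c}{2-c-m}.$$

Take $y=\Gamma\xi$, where $\Gamma$ is invertible with $\Gamma v=\mathbf 1$ and $\Gamma'b_n=v+ne_2$. Such a matrix exists because $b_n'\mathbf 1=(v+ne_2)'v=1$. In the coordinates $\xi$ the GMV portfolio is $v$. The traditional estimator is $u=S^{-1}v/(v'S^{-1}v)$, where $S$ is the sample covariance matrix of the $\xi_j$.

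Let $S_1$ be the lower right block of $S$. It is rotation invariant. Up to a positive semidefinite term of rank one, it is a normalized Wishart matrix with limiting ratio $m$. The Marchenko–Pastur and Bai–Yin theorems give $\|S_1^{-1}\|=O_P(1)$ and, in probability,

$$e_1'S_1^{-1}e_1\to(1-m)^{-1},\qquad e_1'S_1^{-2}e_1\to(1-m)^{-3},\qquad e_2'S_1^{-1}e_1\to0.$$

Regressing $g_0$ on the other coordinates gives

$$S^{-1}=\operatorname{diag}(0,S_1^{-1})+kk'/\hat\sigma^2,\qquad k=(1,-\hat\beta')'.$$

Here $\hat\sigma^2\to1-c$, and given the other coordinates $\hat\beta\sim N(0,S_1^{-1}/n)$. In particular, the inner products of $\hat\beta$ with $e_1$, $e_2$ and $S_1^{-1}e_1$ tend to zero. It follows that $e_2'u\to0$ and

$$v'S^{-1}v\to\frac{1-a}{1-m}+\frac a{1-c}=\frac{2(1-a)}{1-m},\qquad|S^{-1}v|^2\ge\frac{1-a}{(1-m)^3}-o_P(1).$$

Hence $|u|^2\ge(2-c-m)/(4(1-m)^2)-o_P(1)$.

One plus the loss of the shrinkage portfolio equals $|\alpha u+(1-\alpha)(v+ne_2)|^2$. Since $|u|=O_P(1)$, the $e_2$ coordinate forces the minimizing $\alpha$ to tend to one. The other coordinates then contribute $|u|^2-o_P(1)$. ∎
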